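# Cube-summable and small constant relaxations in a nonmonotone adaptive trust region method with secant updates

Claude

*Autonomous unpublished manuscript*

**Abstract** Peyghami and Tarzanagh (Comput Optim Appl 61:321–341, 2015) proved that their relaxed nonmonotone trust region method satisfies $\liminf\|g_k\|=0$ when its relaxation parameters $\eta_k$ are summable. We show that secant updates permit much larger parameters. We assume a Lipschitz Hessian, bounds on the objective and its derivatives in the region visited, bounded model matrices, and a uniformly positive curvature in the radius formula. The matrices are PSB matrices or uniformly positive definite BFGS matrices. We prove that $g_k\to0$ for every nonincreasing sequence with $\sum\eta_k^3<\infty$, and that $\liminf\|g_k\|\le C(\limsup\eta_k)^{3/2}$ for every sequence. Both statements are sharp, as shown by PSB runs with inexact steps and unbounded iterates. If the region visited is compact and the objective has the Kurdyka–Łojasiewicz property, the iterates converge to a stationary point even when $\eta_k$ is a sufficiently small constant.

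**Keywords** Trust region methods · Nonmonotone techniques · Secant updates · Global convergence

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has continuous second derivatives. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A trust region (TR) method obtains a trial step $d_k$ by approximately minimizing $g_k^Td+\frac12d^TB_kd$ over a ball. The classical test accepts the step if $f$ decreases by a fixed fraction of the predicted reduction $Pred_k=-g_k^Td_k-\frac12d_k^TB_kd_k$.

Nonmonotone techniques weaken this test. Grippo et al. [10] compared the trial value with the largest of several recent values. Ahookhosh and Amini [2] used a convex combination $R_k$ of that maximum and $f_k$. Li and Fukushima [13] allowed summable relative increases in a line search. Peyghami and Tarzanagh [16] combined the adaptive radius of Shi and Guo [21] with the ratio

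$$r_k=\frac{R_k+\eta_k\max\{R_k,0\}-f(x_k+d_k)}{Pred_k}. \tag{2}$$

Their main result [16, Theorem 3.1] states that $\liminf\|g_k\|=0$ if a suitable level set is compact, the matrices $B_k$ are bounded, and

$$\sum_k\eta_k<\infty . \tag{3}$$

Several related results have appeared since. Rieussec and Bastin [20] treat the limit $g_k\to0$ and the complexity $O(\epsilon^{-2})$ for monotone TR methods with general radius rules. Grapiglia and Sachs [9] and Aminifard and Grapiglia [3] analyzed line searches whose relaxation terms tend to zero without being summable. Such analyses charge the full relaxation to every iteration, which leads to estimates of the form

$$\min_{k<K}\|g_k\|^2\le \frac CK\Big(1+\sum_{k<K}\eta_k\Big). \tag{4}$$

For a constant relaxation $\eta$, this gives the accuracy $O(\eta^{1/2})$. The same square root appears for the relaxed TR tests designed for noisy functions [7, 22]. Hamaguchi et al. [11] obtain stationarity under persistent errors in $f$, but they add a regularization mechanism for that purpose.

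Convergence of the iterates is usually derived from the Kurdyka–Łojasiewicz (KL) inequality [1, 4]. For the rule of [10] without relaxation, see Qian et al. [18] and Liu et al. [14]. The framework of Qiu et al. [19] admits additive errors. With stepsizes bounded away from zero, it requires $\sum_k(\sum_{j\ge k}\eta_j)^\mu<\infty$ for some $\mu\in(0,1)$. This is stronger than (3), and it fails for the choice $\eta_k=10^3/k^2$ used in [16].

We go beyond these conditions by using the quasi-Newton update, which plays no part in the analysis of [16]. In return we need a Lipschitz Hessian, a uniformly positive curvature in the radius formula, and either PSB updates or uniformly positive definite BFGS-type updates. Under Assumptions A1–A4 of Sect. 3, we prove the following.

- If $\{\eta_k\}$ is nonincreasing, (3) can be replaced by $\sum\eta_k^3<\infty$, and the conclusion becomes $g_k\to0$.
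- A constant relaxation $\eta$ gives the accuracy $O(\eta^{3/2})$. The complexity remains $O(\epsilon^{-2})$ for $\eta_k=O(k^{-1/3})$, where (4) gives $O(\epsilon^{-6})$.
- If the region visited is compact and $f$ is a KL function, the iterates converge whenever $\limsup\eta_k$ is below a positive threshold that depends on the problem.

Two facts are behind these results. First, a secant update corrects underestimated curvature, so only boundedly many steps per unit of path length can fail the classical test. This is a one-sided, nonconvex form of the bounded deterioration principle of Broyden et al. [5]. It is also related to Fletcher's eigenvalue monotonicity on convex quadratics [8] and to the potential function technique of Byrd and Nocedal [6]. Second, a cluster of such steps of length $a$, together with the descent steps around it, raises the objective by only $O(a^3)$.

Section 2 recalls the algorithm. Sections 3 and 4 contain the convergence theorems and the rates. Section 5 gives examples on sharpness, and Sect. 6 concludes.

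## 2 The algorithm

At iteration $k$, a vector $q_k\ne0$ is chosen with $-g_k^Tq_k\ge\tau\|g_k\|\|q_k\|$. Let $\hat B_k=B_k+iI$, where $i$ is the least nonnegative integer that makes this matrix positive definite. The radius is

$$\Delta_k=\min\{v_ks_k\|q_k\|,\Delta_{\max}\},\qquad s_k=-\frac{g_k^Tq_k}{q_k^T\hat B_kq_k}. \tag{5}$$

The trial step is any vector with

$$\|d_k\|\le\Delta_k,\qquad Pred_k\ge\theta\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}. \tag{6}$$

Norms are Euclidean or spectral. The reference value in (2) is

$$R_k=\varepsilon_kf_{l(k)}+(1-\varepsilon_k)f_k,\qquad 0\le\varepsilon_k\le\varepsilon_{\max},$$

where $f_{l(k)}$ is the largest value of $f$ at $x_k$ and at up to $M$ immediately preceding accepted points.

**Algorithm 2.1** (the method of [16], without condition (3))

- **Step 0.** Choose $x_0$, a symmetric $B_0$, and parameters $0<\mu_2<\mu_1<1$, $0<\sigma_0<1<\sigma_1$, $\tau\in(0,1]$, $\theta,\varepsilon_{\max}\in(0,1)$, $v_{\max}\ge1$, $\Delta_{\max}>0$, an integer $M\ge0$, and numbers $\eta_k\ge0$. Put $v_0=1$ and $k=0$.
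- **Step 1.** Stop if $g_k=0$.
- **Step 2.** Compute $\Delta_k$ by (5), a step satisfying (6), and $r_k$ by (2).
- **Step 3.** If $r_k\ge\mu_2$, the iteration is *successful* and $x_{k+1}=x_k+d_k$. Otherwise $x_{k+1}=x_k$.
- **Step 4.** Let $v_{k+1}$ be $\min\{\sigma_1v_k,v_{\max}\}$ if $r_k\ge\mu_1$, $v_k$ if $\mu_2\le r_k<\mu_1$, and $\sigma_0v_k$ if $r_k<\mu_2$.
- **Step 5.** Update the matrix after a successful iteration, and keep it otherwise. Increase $k$ and return to Step 1.

We consider two updates. Let $B=B_k$, $d=d_k$ and $y=g_{k+1}-g_k$. The PSB formula [17] is

$$B_{k+1}=B+\frac{(y-Bd)d^T+d(y-Bd)^T}{\|d\|^2}-\frac{d^T(y-Bd)}{\|d\|^4}dd^T. \tag{7}$$

The BFGS formula, with the skipping rule used in [16], is

$$B_k^+=B-\frac{Bdd^TB}{d^TBd}+\frac{yy^T}{d^Ty}\quad\text{if }d^Ty>0,\qquad B_k^+=B\quad\text{otherwise}. \tag{8}$$

## 3 Convergence analysis

We suppose that the algorithm does not stop, and that the following hold with positive constants $L$, $m_1$ and $\varrho$.

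- **A1** The iterates and trial points lie in a convex set $\Omega$ on which $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $L$, and $\nabla^2f$ is $L$-Lipschitz.
- **A2** $\|B_k\|\le m_1$ for all $k$.
- **A3** $q_k^T\hat B_kq_k\ge\varrho\|q_k\|^2$ for all $k$.
- **A4** Either (a) every successful iteration uses (7), or (b) $B_k\succeq\varrho I$ for all $k$, and $B_{k+1}\succeq B_k^+$ at every successful iteration.

*Remark 3.1* If $\nabla^2f$ is locally Lipschitz, A1 holds for every bounded run. In particular it holds under the level set assumption of [16] and (3); see also Remark 3.3. Assumption A2 is that of [16]. A constant as in A3 is used along runs of rejected steps in the proof of [16, Lemma 3.2].

*Remark 3.2* Assumption A3 follows from A4(b). In case (a), it can be enforced by taking the least $i$ with $B_k+iI\succeq\varrho I$, which changes only constants below. The lower bound in A4(b) is a hypothesis for the unmodified BFGS update. It can be enforced by raising the eigenvalues of $B_k^+$ that are below $\varrho$.

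The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n,L,m_1,\varrho$ and the parameters of Step 0 other than $\{\eta_k\}$.

**Lemma 3.1** *The number of consecutive unsuccessful iterations is at most $C$, and for all $k$,*

$$c\|g_k\|\le\|d_k\|\le C\|g_k\|,\qquad Pred_k\ge c\|g_k\|^2. \tag{9}$$

*Proof* Since $\|\hat B_k\|\le2m_1+1$, Assumption A3 gives $c\|g_k\|\le s_k\|q_k\|\le\|g_k\|/\varrho$. Thus $\Delta_k\le v_k\|g_k\|/\varrho\le C\|g_k\|$, and (6) gives $Pred_k\ge c\|g_k\|\Delta_k$. By Taylor's theorem and $R_k\ge f_k$,

$$1-r_k\le\frac{(L+m_1)\Delta_k^2}{2Pred_k}\le Cv_k .$$

So $v_k$ is reduced only when $v_k\ge c$, and hence $c\le v_k\le v_{\max}$ for all $k$. This bounds the number of consecutive rejections. As $\|g_k\|\le L$, it also gives $\Delta_k\ge c\|g_k\|$, and so $Pred_k\ge c\|g_k\|^2$. The lower bound on $\|d_k\|$ follows from $Pred_k\le\|g_k\|\|d_k\|+\frac12m_1\|d_k\|^2\le C\|g_k\|\|d_k\|$. □

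In the remaining lemmas and proofs of this section, **we delete the unsuccessful iterations and renumber the others**, so that $x_{k+1}=x_k+d_k$. The hypotheses on $\{\eta_k\}$ in our theorems pass to subsequences. Their conclusions pass back to the original numbering by Lemma 3.1.

Put $t_k=\sum_{i<k}\|d_i\|$. Call $k$ *poor* if its step fails the classical test, that is, if $f_k-f_{k+1}<\mu_2Pred_k$.

**Lemma 3.2** *For all $i<j$, the number of poor indices in $[i,j)$ is at most $C(1+t_j-t_i)$.*

*Proof* Let $H_k=\nabla^2f(x_k)$ and $G_k=\int_0^1\nabla^2f(x_k+td_k)\,dt$. Then $g_{k+1}-g_k=G_kd_k$, and $G_k$ is within $L\|d_k\|$ of both $H_k$ and $H_{k+1}$. Put

$$u_k=\frac{\max\{0,\,d_k^T(G_k-B_k)d_k\}}{\|d_k\|^2},\qquad U(B,H)=\max_{0\preceq X\preceq W}\operatorname{tr}\big(X(H-B)\big),$$

where $W=I$ in case (a) and $W=B^{-1}$ in case (b). We claim that

$$U(B_{k+1},G_k)\le U(B_k,G_k)-cu_k. \tag{10}$$

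Drop the index $k$. Let $\alpha=1$ if $u>0$, and $\alpha=0$ otherwise.

*Case (a).* With $e=d/\|d\|$ and $Q=I-ee^T$, formula (7) reads

$$G-B_{k+1}=Q(G-B)Q. \tag{11}$$

If $X$ attains $U(B_{k+1},G)$, then $X'=QXQ+\alpha ee^T$ satisfies $0\preceq X'\preceq I$. Moreover $\operatorname{tr}(X'(G-B))=U(B_{k+1},G)+u$, which gives (10).

*Case (b).* Increasing $B$ shrinks the feasible set and lowers the objective in the definition of $U$. It is therefore enough to prove (10) with $B^+$ in place of $B_{k+1}$. If $d^Ty\le0$, then $B^+=B$ and $u=0$.

Suppose that $d^Ty>0$, so that $B^+$ is positive definite. Put $P=I-dd^TB/(d^TBd)$. Then $B^+=P^TBP+yy^T/(d^Ty)$. Since $y=Gd$, every vector $z$ satisfies

$$z^TGz-\frac{(y^Tz)^2}{d^Ty}=\min_{t}\,(z+td)^TG(z+td)\le(Pz)^TG(Pz).$$

Hence $G-B^+\preceq P^T(G-B)P$.

Let $X$ attain $U(B^+,G)$. The matrix $Y=B^{1/2}PXP^TB^{1/2}$ annihilates $B^{1/2}d$, and

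$$\|Y\|=\|X^{1/2}P^TBPX^{1/2}\|\le\|X^{1/2}B^+X^{1/2}\|\le1.$$

Thus $X'=PXP^T+\alpha\,dd^T/(d^TBd)$ satisfies $0\preceq X'\preceq B^{-1}$. Also $\operatorname{tr}(X'(G-B))\ge U(B^+,G)+u/m_1$. This proves (10).

In both cases $\operatorname{tr}W\le C$ when $B=B_k$. So $0\le U(B_k,H_k)\le C$, and $U(B_k,\cdot)$ is $C$-Lipschitz. Now (10) gives

$$cu_k\le U(B_k,H_k)-U(B_{k+1},H_{k+1})+C\|d_k\|,$$

and therefore $\sum_{i\le k<j}u_k\le C(1+t_j-t_i)$. If $k$ is poor, then (9) and Taylor's theorem give

$$c\|d_k\|^2\le(1-\mu_2)Pred_k<Pred_k-(f_k-f_{k+1})\le\tfrac12u_k\|d_k\|^2+C\|d_k\|^3.$$

Thus $u_k+\|d_k\|\ge c$ for every poor $k$, and summation finishes the proof. □

To handle the memory, put $f_k=f_0$ for $k<0$, and define

$$F_k=\max_{0\le i\le M}f_{k-i},\qquad V_k=\frac1{M+1}\sum_{i=0}^MF_{k+i},$$

$$\gamma_k=\big(\|g_k\|^2+F_k-f_k\big)^{1/2},\qquad\hat\eta_k=\max_{0\le i\le M}\eta_{k+i}.$$

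Note that $|V_k|\le L$ and $\|d_k\|\le C\gamma_k$.

**Lemma 3.3** *There is a set $E$ of indices with the following properties.*

1. *If $k\notin E$, then $V_{k+1}\le V_k-c\gamma_k^2$.*
2. *If $k\in E$, then $\gamma_k^2\le C\hat\eta_k$ and $V_{k+1}\le V_k+C\hat\eta_k$.*
3. *For $i<j$, the set $E\cap[i,j)$ has at most $C(1+t_j-t_i)$ elements.*
4. *For all $k$, $|V_k-f_k|+|V_{k+1}-f_k|\le C\gamma_k^2$.*

*Proof* Write $\varepsilon=\varepsilon_{\max}$. Let $e_k=L\hat\eta_k$ if $[k,k+M]$ contains a poor index, and $e_k=0$ otherwise. For $0\le i\le M$,

$$f_{k+i+1}\le\varepsilon F_{k+i}+(1-\varepsilon)f_{k+i}-\mu_2Pred_{k+i}+e_k .$$

This follows from the acceptance test if $k+i$ is poor, and from the classical test if it is not. In particular $F_{k+i}\le F_k+ie_k$. By (9), we also have $f_{k+1}\le F_k-c\gamma_k^2+e_k$. Induction on $i$ now gives

$$f_{k+i}\le F_k-c(1-\varepsilon)^{i-1}\gamma_k^2+ie_k,\qquad1\le i\le M+1.$$

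Hence, for a constant $c_1>0$,

$$V_{k+1}-V_k=\frac{F_{k+M+1}-F_k}{M+1}\le-2c_1\gamma_k^2+e_k .$$

The set $E=\{k:e_k>c_1\gamma_k^2\}$ has properties 1 and 2. For each $k\in E$ there is a poor index in $[k,k+M]$, so Lemma 3.2 gives property 3.

By (9), $\|g_{k+1}\|\le C\|g_k\|$ and $|f_{k+1}-f_k|\le C\|g_k\|^2$. Thus $|f_{k+i}-f_k|\le C\|g_k\|^2$ for $0\le i\le M+1$. Property 4 follows because $f_{k+i}\le F_{k+i}\le\max\{F_k,f_{k+1},\dots,f_{k+i}\}$. □

We now use the path length as a parameter. Let $x(t)$ and $V(t)$ interpolate $x_k$ and $V_k$ linearly at the nodes $t_k$, and let $\gamma(t)=\gamma_k$ on $[t_k,t_{k+1})$. Call the segment $[t_k,t_{k+1}]$ *exceptional* if $k\in E$, and *ordinary* otherwise. By (9) and Lemma 3.3,

$$\|\nabla f(x(t))\|\le C\gamma(t),\qquad|V(t)-f(x(t))|\le C\gamma(t)^2, \tag{12}$$

and there is a constant $c_2>0$ such that

$$V'(t)\le-c_2\gamma(t)\quad\text{inside every ordinary segment}. \tag{13}$$

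The next lemma shows that the surrounding descent cancels a second-order increase up to third order.

**Lemma 3.4** *There is a constant $\Lambda\ge1$ with the following property. Let $a>0$, $t\le t'\le t+a$ and $V(t')-V(t)\le a^2$. If $[t-\Lambda a,t]$ and $[t',t'+\Lambda a]$ are covered by ordinary segments, then*

$$V(t'+\Lambda a)-V(t-\Lambda a)\le(\Lambda a)^3 .$$

The proof is given in the Appendix.

**Lemma 3.5** *There are constants $\tilde\eta\in(0,1]$ and $C_*$ with the following property. Let $0<\eta\le\tilde\eta$, and let $\eta_k\le\eta$ for all $k\ge i$. Then, for all $j>i$,*

$$V_j-V_i\le C\eta+C\eta^3(j-i). \tag{14}$$

*If moreover $\|g_k\|\ge\epsilon\ge C_*\eta^{3/2}$ for $i\le k<j$, then*

$$j-i\le C\epsilon^{-2}. \tag{15}$$

*Proof* By Lemma 3.3 there is $a_1=C\sqrt\eta$ such that each exceptional segment in $[t_i,t_j]$ has length at most $a_1$ and raises $V$ by at most $a_1^2$. There is also a constant integer $N\ge1$ such that an interval of length at most one contains at most $N$ exceptional segments. Put $a_p=(2\Lambda+2)^{p-1}a_1$, and take $\tilde\eta$ so small that $a_{2N}\le1$.

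We collect the exceptional segments of $[t_i,t_j]$ into groups. The *core* of a group of $p$ segments is the smallest interval containing them. Its *window* is the core extended by $\Lambda a_p$ on each side. Start with groups of one segment, and merge two groups whenever their windows intersect.

At every stage, a group of $p$ segments has $p\le N$ and a core of length at most $a_p$. Indeed, merging groups of sizes $p,p'\le N$ gives a core of length at most

$$(1+\Lambda)(a_p+a_{p'})\le a_{p+p'}\le1,$$

so that $p+p'\le N$. The process ends with disjoint windows of length at most $C\sqrt\eta$.

Consider a window contained in $[t_i,t_j]$. Across its core, $V$ rises by at most $pa_1^2\le a_p^2$. Its two extensions are covered by ordinary segments. By Lemma 3.4, $V$ rises by at most $C\eta^{3/2}$ across the window. At most two windows are not contained in $[t_i,t_j]$. Across the part of each that lies in $[t_i,t_j]$, $V$ rises by at most $Na_1^2\le C\eta$.

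Let $\ell=t_j-t_i$, and let $O$ be the part of $[t_i,t_j]$ outside the windows. There are at most $C(1+\ell)$ windows, so $\ell\le|O|+C\sqrt\eta(1+\ell)$. For small $\tilde\eta$, this gives $\ell\le2|O|+1$. The number of windows is therefore at most $C(1+|O|)$. Using (13) on $O$, we obtain, with a constant $C_2$,

$$V_j-V_i\le C\eta+\int_O\big(C_2\eta^{3/2}-c_2\gamma(t)\big)\,dt .$$

The integrand is positive only on segments with $\gamma_k\le C\eta^{3/2}$. Such a segment has length at most $C\eta^{3/2}$, so it contributes at most $C\eta^3$. This proves (14).

Put $C_*=2C_2/c_2$. Under the additional hypothesis, the integrand is at most $-c_2\epsilon/2$. Since $|V|\le L$, we get $|O|\le C/\epsilon$. As $\epsilon\le L$, it follows that $\ell\le C/\epsilon$. Finally $\ell\ge c\epsilon(j-i)$ by (9), which gives (15). □

We can now prove the first main result.

**Theorem 3.1** *Let A1–A4 hold.*

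*(a) For every sequence $\{\eta_k\}$,*

$$\liminf_{k\to\infty}\|g_k\|\le C\Big(\limsup_{k\to\infty}\eta_k\Big)^{3/2}.$$

*(b) If $\{\eta_k\}$ is nonincreasing and $\sum\eta_k^3<\infty$, or if (3) holds, then $\{f_k\}$ converges and $\lim\|g_k\|=0$.*

*Proof* (a) Since $\|g_k\|\le L$, we may assume that $\limsup\eta_k<\tilde\eta$. Take any $\eta\in(\limsup\eta_k,\tilde\eta]$. By (15), $\|g_k\|<C_*\eta^{3/2}$ infinitely often. Now let $\eta$ decrease to $\limsup\eta_k$.

(b) We first show that $\{V_k\}$ converges. Under (3), this follows from $V_{k+1}\le V_k+C\hat\eta_k$ and $|V_k|\le L$.

Otherwise $\{\eta_k\}$ is positive and nonincreasing, with limit zero. Let $i_m$ be the first index with $\eta_k\le2^{-m}$. Then $2^{-m}<2\eta_k$ for $i_m\le k<i_{m+1}$. Suppose that $2^{-m}\le\tilde\eta$ and $j>i\ge i_m$. Split $[i,j]$ at the indices $i_{m+1},i_{m+2},\dots$, and apply (14) to each piece. This gives

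$$V_j-V_i\le C2^{-m}+C\sum_{k\ge i}\eta_k^3. \tag{16}$$

Hence $\limsup V_k\le\liminf V_k$, and $\{V_k\}$ converges.

In both cases, Lemma 3.3 gives $\gamma_k^2\le C|V_{k+1}-V_k|+C\hat\eta_k\to0$, and then $f_k-V_k\to0$. □

For the second main result, recall the *KL property* of $f$ at a point $\bar x$. It requires a number $\kappa>0$ and a continuous concave function $\psi$ on $[0,\kappa]$, with $\psi(0)=0$ and a positive continuous derivative on $(0,\kappa)$, such that

$$\psi'(|f(x)-f(\bar x)|)\,\|\nabla f(x)\|\ge1 \tag{17}$$

for all $x$ near $\bar x$ with $0<|f(x)-f(\bar x)|<\kappa$. It holds at every point if $f$ is real analytic [15], or if $f$ is $C^1$ and definable in an o-minimal structure [12].

**Theorem 3.2** *Let A1–A4 hold with $\Omega$ compact, and let $f$ have the KL property at its stationary points in $\Omega$. There is $\eta^*>0$, depending only on $f$, $\Omega$ and the constants above, such that $\limsup\eta_k<\eta^*$ implies*

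$$\sum_k\|g_k\|<\infty,\qquad\sum_k\|x_{k+1}-x_k\|<\infty .$$

*In that case $\{x_k\}$ converges to a stationary point, and only finitely many accepted steps fail the classical test.*

*Proof* Define the continuous function

$$\omega(t)=\min_{x\in\Omega}\big(\|\nabla f(x)\|+|f(x)-t|^{1/2}\big).$$

We first show that $1/\omega$ is locally integrable. Cover $\Omega$ by finitely many neighborhoods of two kinds. On the first kind, $\|\nabla f\|$ has a positive lower bound. On the second kind, $|f-f(\bar x)|<\kappa$ and (17) applies.

Let $x$ lie in a neighborhood of the second kind, and let $h=|t-f(\bar x)|/2>0$. Either $|f(x)-t|\ge h$, or $h\le|f(x)-f(\bar x)|<\kappa$. In the latter case, $\|\nabla f(x)\|\ge1/\psi'(h)$ by concavity. So, outside a finite set, $1/\omega(t)$ is at most a constant plus a finite sum of terms $h^{-1/2}+\psi'(h)\mathbf 1_{\{h<\kappa\}}$. These terms are locally integrable in $t$.

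Thus $\Phi(t)=\int_0^tds/\omega(s)$ is finite, continuous and strictly increasing. Let $k\notin E$. Taking $x=x_k$ and using property 4 of Lemma 3.3, we find $\omega\le C\gamma_k$ on $[V_k-c\gamma_k^2,V_k]$. Property 1 then gives

$$c\gamma_k\le\Phi(V_k)-\Phi(V_{k+1}).$$

If $k\in E$ and $\hat\eta_k\le\eta$, property 2 gives the same inequality with the additional term

$$\varpi(\eta)=C\sqrt\eta+\max_{|t|\le L}\big(\Phi(t+C\eta)-\Phi(t)\big)$$

on the right. Note that $\varpi(\eta)\to0$ as $\eta\to0$.

Suppose that $\eta_k\le\eta$ for $k\ge i$. Summing, and using property 3 and $\|d_k\|\le C\gamma_k$, we get

$$c\sum_{i\le k<j}\gamma_k\le\Phi(V_i)-\Phi(V_j)+C\varpi(\eta)\Big(1+\sum_{i\le k<j}\gamma_k\Big).$$

Choose $\eta^*$ so that $C\varpi(\eta^*)\le c/2$ in this inequality. For $\eta\le\eta^*$,

$$\frac c2\sum_{i\le k<j}\gamma_k\le\Phi(V_i)-\Phi(V_j)+C\varpi(\eta). \tag{18}$$

If $\limsup\eta_k<\eta^*$, this applies with $\eta=\eta^*$ and a large $i$. The right side is bounded in $j$, so $\sum\gamma_k<\infty$. The assertions now follow from (9) and Lemma 3.2. □

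*Remark 3.3* For small relaxations, A1 follows from a level set condition. Let A2–A4 hold with fixed constants, let $\nabla^2f$ be locally Lipschitz, and let $\{f\le\lambda\}$ be compact for some $\lambda>f_0$. Take for $\Omega$ a closed ball containing all points within $(M+2)\Delta_{\max}$ of this set.

Suppose that $x_j$ is the first iterate with $f_j>\lambda$. The estimates above for the range $[0,j)$ involve only points of $\Omega$, so they remain valid. On the other hand, $V_j\ge f_j>\lambda$ and $V_0\le f_0+ML\sup\eta_k$. This contradicts (16) if $\{\eta_k\}$ is positive and nonincreasing and $\eta_0+\sum\eta_k^3$ is small. It contradicts (18) if $f$ is a KL function and $\sup\eta_k$ is small.

## 4 Convergence rate analysis

The statements of this section count all iterations, including the unsuccessful ones. The first improves (4).

**Theorem 4.1** *Let A1–A4 hold. For every $K\ge1$,*

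$$\min_{K\le k\le2K}\|g_k\|\le C\Big(K^{-1/2}+\sup_{k\ge K}\eta_k^{3/2}\Big).$$

*In particular, $\|g_k\|\le\epsilon$ is reached within $O(\epsilon^{-2})$ iterations if $\eta_k=O(k^{-1/3})$, or if $\eta_k\le c\,\epsilon^{2/3}$ for all $k$.*

*Proof* Let $\epsilon\le L$ be the minimum on the left. We may assume that $K$ exceeds a constant and that $\sup_{k\ge K}\eta_k<\tilde\eta$. By Lemma 3.1, the range $[K,2K]$ contains at least $cK$ successful iterations. Take $\eta\in(\sup_{k\ge K}\eta_k,\tilde\eta]$. By (15), either $\epsilon<C_*\eta^{3/2}$ or $cK\le C\epsilon^{-2}$. Let $\eta$ decrease to the supremum. □

Under Theorem 3.2 the method is eventually monotone. The argument of Attouch and Bolte [4] then gives orders of convergence that do not depend on $\{\eta_k\}$.

**Theorem 4.2** *Under the hypotheses of Theorem 3.2, let $\limsup\eta_k<\eta^*$ and $x^*=\lim x_k$. Suppose that $\|\nabla f(x)\|\ge b|f(x)-f(x^*)|^\vartheta$ near $x^*$, with $b>0$ and $\vartheta\in[\frac12,1)$. Then the convergence is R-linear if $\vartheta=\frac12$. Otherwise $\|x_k-x^*\|=O(k^{-(1-\vartheta)/(2\vartheta-1)})$.*

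*Proof* By Lemma 3.1, we may count only successful iterations. Constants may here depend on $b$ and $\vartheta$. For large $k$, the gap $e_k=f_k-f(x^*)$ is positive and

$$e_k-e_{k+1}\ge c\|g_k\|^2\ge ce_k^{2\vartheta}.$$

So $e_k$ decays geometrically if $\vartheta=\frac12$. Otherwise $e_{k+1}^{1-2\vartheta}-e_k^{1-2\vartheta}\ge c$, and $e_k=O(k^{-1/(2\vartheta-1)})$. Concavity gives $e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge ce_k^{-\vartheta}\|g_k\|^2\ge c\|d_k\|$. Hence $\|x_k-x^*\|\le Ce_k^{1-\vartheta}$. □

## 5 Examples

We begin with two elementary runs in one dimension, both with exact subproblem solutions and $\Delta_{\max}\ge2$.

*Example 5.1* Assumption A4 cannot be dropped. Take $f(x)=1+x^2/2$, $B_k=\frac12$, $\eta_k=\eta\in(0,1]$ and $x_0=\sqrt\eta$. Then $d_k=-2x_k$, $Pred_k=\eta$ and $r_k\ge1$. So $|g_k|=\sqrt\eta$ for all $k$, and the accuracy given by (4) is attained.

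*Example 5.2* Theorem 3.2 fails for large constants, because of a classical cycle of the secant method. Let $t=\sqrt5-2$. Let $f\ge1$ be an even coercive polynomial with $f'(1)=1$ and $f'(t)=(\sqrt5-1)/2$. Start from $x_0=t$ and $B_0=\frac12$. Under (7) or (8), the iterates cycle through $t,-1,-t,1$, and $B_k$ alternates between $\frac12$ and $(3+\sqrt5)/4$. All steps are accepted if $\eta_k$ is a large constant.

We next show that both parts of Theorem 3.1 are sharp under A1–A4. The runs use inexact steps, and their iterates are unbounded.

**Theorem 5.1** *Let $n=3$, and fix the parameters of Step 0 other than $x_0$, $B_0$, $\theta$ and $\{\eta_k\}$. There are positive constants $L,m_1,\varrho,\theta,c$ with the following property. For every nonincreasing sequence $\eta_k\in(0,1]$ with $\sum\eta_k^3=\infty$, there are a $C^\infty$ function and a run with PSB updates and $q_k=-g_k$ that satisfy A1–A4 and*

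$$\limsup_{k\to\infty}\|g_k\|\ge c,\qquad\inf_k\|g_k\|\ge c\Big(\lim_{k\to\infty}\eta_k\Big)^{3/2}.$$

*Proof* **The function.** Let $\bar a\ge a_0=a_1\ge a_2\ge\dots>0$ satisfy $\sum a_m^3=\infty$. These numbers are chosen at the end. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix also a smooth $1$-periodic function $h\ge0$ that equals $50$ on $[0,\frac18]$ and $0$ on $[\frac14,\frac12]$. Put

$$f(z,u,w)=3+p(z)+\tfrac12h(z)u^2-\tfrac12w^2,\qquad\Omega=[\tfrac12,\infty)\times[-1,1]^2 .$$

Here $p(\frac12)=0$, and $p'=-a_0^3$ to the left of $\frac12$. On the *cell* $z=m+\zeta$, where $m\ge1$ and $|\zeta|\le\frac12$, define

$$p'=-a_m^3-(a_{m-1}^3-a_m^3)\big(1-\chi(4\zeta+2)\big)-\delta_m\chi'(4\zeta+2)+2a_m^2\chi'(\zeta/a_m).$$

If $p(m-\frac12)\ge0$, we set $\delta_m=\delta$ and call the cell *steep*. Otherwise $\delta_m=0$. Fix $\delta\in(0,1]$ and $\bar a\le\min\{\frac1{40},\frac12\Delta_{\max}\}$ so small that $8\bar a^3\le\delta$, $|p'|\le1$ and $|p''|\le\frac12$. The third derivative of $p$ is bounded by an absolute constant.

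The increment of $p$ over cell $m$ lies between $2a_m^3-a_{m-1}^3-\delta_m/4$ and $2a_m^3-\delta_m/4$. It is nonpositive for a steep cell, so $p\le2\bar a^3$ at all cell boundaries. Over a steep cell and any following run of cells that are not steep, the total increment is at least $-\delta/4-\bar a^3$ plus the sum of their $a_m^3$. Hence $|p|\le1$ on $[\frac12,\infty)$, and infinitely many cells are steep. So $f\ge1$ on $\Omega$, and the bounds in A1 hold with an absolute constant $L$.

**The path.** In cell $m$, use the coordinates $(\zeta,u,w)$ and write $a=a_m$. The iterates follow the polygon

$$(-\tfrac12,0,0)\to(-4a,0,0)\to(0,0,4a)\Rightarrow(a,a,5a)\to(2a,0,0)\to(\tfrac14,0,0).$$

The polygon continues with the four displacements

$$\kappa a^3(1,1,0),\quad\kappa a^3(1,-1,0),\quad\kappa a^3(1,0,1),\quad\kappa a^3(1,0,-1), \tag{19}$$

and then runs along the axis to $(\frac12,0,0)$. Here $\kappa\le\frac1{32}$ is a small constant with $e^{2\kappa L}\le2$. The edge marked $\Rightarrow$ is a single step, called the *jump*.

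On every other edge, $\partial f/\partial z\le-a^3$, and the cosine of the angle between the edge and $-\nabla f$ is at least $\frac1{11}$. The worst case is the edge after the jump. It has direction $(1,-1,-5)$, and $\nabla f=(-a^3,50t,-5t)$ at its point $(2a-t,t,5t)$.

The integral of $1/\|\nabla f\|$ along each of these edges is at least $\kappa$. Cut each of them into steps on which this integral lies in $[\kappa,2\kappa]$. Along one step, $\|\nabla f\|$ changes by a factor of at most $e^{2\kappa L}\le2$. Therefore

$$\tfrac12\kappa\|g_k\|\le\|d_k\|\le4\kappa\|g_k\|. \tag{20}$$

The polygon has length at most $2$ in each cell, so cell $m$ takes at most $3/(\kappa a_m^3)$ steps. Its iterates satisfy $\|g_k\|\ge a_m^3$. Since $\max\chi'\ge1$, each steep cell contains an iterate with $\|g_k\|\ge\delta/2$.

**The matrices.** Let $B_0=D=\operatorname{diag}(0,0,-1)$, and suppose that $B_k=D$ on entering a cell. On the first edge, $B_k=\operatorname{diag}(b,0,-1)$ with $|b|\le\frac12$, so that $\hat B_k=B_k+2I\succeq I$. The last step of this edge lies where $p''=0$, and it restores $D$. On the second edge $y=Dd$, so the matrix does not change.

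For the jump and the next edge, $y=Gd$ with $G=\operatorname{diag}(0,50,-1)$. For the remaining edges, $y=Gd$ with $G=D$. Identity (11) holds for any symmetric $G$ with $y=Gd$. It shows that the update depends only on the direction of the edge, and that further steps along the same edge change nothing. These matrices therefore belong to a finite list that does not depend on $a$ or $\kappa$.

The product of the four projectors $Q$ belonging to (19) is zero, so the cell ends with $B_k=D$. Thus A2 and A3 hold with absolute constants $m_1$ and $\varrho$.

**Acceptance.** As long as all steps are accepted, $v_k\ge1$, and so $\Delta_k\ge\min\{\|g_k\|/(2m_1+1),\Delta_{\max}\}$.

For a step other than a jump, the actual and predicted reductions both equal $-g_k^Td_k+O(\|d_k\|^2)$, and $-g_k^Td_k\ge\|g_k\|\|d_k\|/11$. By (20), we can fix $\kappa$ so small that these steps lie in the trust region, pass the classical test, and satisfy $Pred_k\ge\kappa\|g_k\|^2/24$.

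At a jump, $\hat B_k=D+2I\preceq2I$ and $4a\le\|g_k\|\le5a$. So $\Delta_k\ge2a>\|d_k\|$. Moreover,

$$Pred_k=\tfrac92a^2+a^4\le5a^2,\qquad f_{k+1}-f_k=\tfrac{41}2a^2+2a^3-a^4\le21a^2 .$$

Since $R_k\ge f_k\ge1$, the jump is accepted if $\eta_k\ge26a^2$.

In all cases $Pred_k\ge\kappa\|g_k\|^2/24$ and $\Delta_k\le v_{\max}\|g_k\|/\varrho$. Hence (6) holds with a fixed $\theta$.

**The choice of $a_m$.** Put $\Gamma=26(3/\kappa)^{2/3}$, fix an integer $\bar n\ge3/(\kappa\bar a^3)$, and let $N_0=0$. Let $n_m$ be the least integer $j\ge\bar n$ with

$$\eta_{N_{m-1}+j}\ge\Gamma j^{-2/3}.$$

It exists because $\sum\eta_k^3=\infty$. Put $N_m=N_{m-1}+n_m$ and $a_m^3=3/(\kappa n_m)$.

Since $\{\eta_k\}$ is nonincreasing, $\{n_m\}$ is nondecreasing and $\{a_m\}$ is nonincreasing. Cell $m$ takes at most $n_m$ steps, so its jump has an index $k<N_m$. Then $\eta_k\ge\eta_{N_m}\ge26a_m^2$, as required.

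It remains to check that $\sum a_m^3=\infty$, that is, $\sum1/n_m=\infty$. This is clear if $n_m=\bar n$ for all $m$. Otherwise, for large $m$, minimality gives $\eta_{N_m}<\Gamma(n_m-1)^{-2/3}$. It also gives $\eta_{N_m+j}<\Gamma j^{-2/3}$ for $n_m\le j<n_{m+1}$. Hence

$$\sum_{N_m\le k<N_{m+1}}\eta_k^3\le\frac{C}{n_m},$$

and $\sum1/n_m$ diverges.

Finally, if $\bar\eta=\lim\eta_k>0$, then $n_m\le C\bar\eta^{-3/2}$ for all $m$. So $\|g_k\|\ge a_m^3\ge c\,\bar\eta^{3/2}$ in every cell. □

## 6 Conclusions

Under A1–A4, the summability condition in the convergence theorem of [16] can be weakened considerably. Among nonincreasing sequences in $(0,1]$, the limit $g_k\to0$ is guaranteed for all admissible problems and runs exactly when $\sum\eta_k^3<\infty$. A constant relaxation $\eta$ has worst-case accuracy of exact order $\eta^{3/2}$. For KL functions on a compact region, a small constant relaxation still gives convergence of the iterates, with the rates of a monotone method.

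We have not determined whether the exponents $3$ and $3/2$ remain sharp for bounded iterates, for exact subproblem solutions, or for BFGS updates. Nor do we know whether the lower bound in A4(b) can be removed.

## Appendix

*Proof of Lemma 3.4* Let $\rho=\Lambda a$ and $\Lambda=A^{n+1}$, where $A>1$ is specified below. For $0\le r\le\rho$, put

$$Z(r)=V(t'+r)-V(t-r),\qquad S(r)=\gamma(t'+r)+\gamma(t-r).$$

By (13), $Z'\le-c_2S$ almost everywhere. In particular $Z$ is nonincreasing.

Place the origin at $x(t)$, and use an orthonormal basis of eigenvectors of $\nabla^2f(x(t))$, ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Let $p$ be the number of eigenvalues with $|\lambda_i|>\rho$. Put

$$\nu_0=1,\qquad\nu_m=|\lambda_m|\quad(1\le m\le p),\qquad\nu_{p+1}=\rho .$$

Let $b=\nabla f(x(t))$ and $\beta_m=(\sum_{i>m}b_i^2)^{1/2}$.

We first show that there is a constant $C_1\ge1$, independent of $A$, such that

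$$Z(r)\le C_1\big(S(r)^2/\nu_m+\beta_mR+\nu_{m+1}R^2\big), \tag{21}$$

$$\beta_m\le C_1\big(S(r)+\nu_{m+1}R\big), \tag{22}$$

whenever $0\le m\le p$, $a\le R\le\rho$ and $0\le r\le R$.

The points $\xi=x(t-r)$ and $\xi'=x(t'+r)$ have norm at most $2R$. Let $T(\xi)=\sum_i(b_i\xi_i+\frac12\lambda_i\xi_i^2)$. By A1 and (12),

$$Z\le T(\xi')-T(\xi)+C(S^2+R^3),\qquad\|\nabla T(\xi)\|+\|\nabla T(\xi')\|\le C(S+R^2).$$

For $i\le m$, the $i$th term of $T(\xi')-T(\xi)$ equals

$$\frac{(\partial_iT(\xi'))^2-(\partial_iT(\xi))^2}{2\lambda_i}.$$

If $m\ge1$, then $R\le\nu_m$, and these terms add up to at most $C(S^2/\nu_m+R^3)$. For $i>m$ we have $|\lambda_i|\le\nu_{m+1}$, so the remaining terms add up to at most $C(\beta_mR+\nu_{m+1}R^2)$. Since $R\le\nu_{m+1}$ and $\nu_m\le\max\{1,L\}$, inequality (21) follows. Inequality (22) follows from $b_i=\partial_iT(\xi)-\lambda_i\xi_i$ and $R\le\nu_{m+1}$.

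Now define

$$A_1=1+\frac{\sqrt{8C_1}}{c_2},\qquad A_2=1+\frac{2C_1^2}{c_2},\qquad A=A_1A_2\sqrt{2C_1+c_2}.$$

We claim that, for $0\le m\le p$ and $a\le R\le\rho/A$,

$$Z(R)\le\nu_mR^2\quad\Longrightarrow\quad Z(AR)\le\nu_{m+1}(AR)^2. \tag{23}$$

Assume the left side, and put $R_1=A_1R$ and $R_2=A_2R_1$. We first prove that

$$Z(R_1)\le2C_1\big(\beta_mR_1+\nu_{m+1}R_1^2\big). \tag{24}$$

If (24) fails, then $Z$ exceeds its positive right side throughout $[R,R_1]$. Inequality (21), with $R_1$ in place of $R$, then gives $S^2\ge\nu_mZ/(2C_1)$ on this interval. Thus $(\sqrt Z)'\le-c_2\sqrt{\nu_m/(8C_1)}$ almost everywhere there, and

$$\sqrt{Z(R_1)}\le\sqrt{\nu_m}\,R-c_2\sqrt{\nu_m/(8C_1)}\,(A_1-1)R=0 .$$

This contradiction proves (24).

Next, (22) gives $S\ge\beta_m/C_1-\nu_{m+1}R_2$ on $[R_1,R_2]$. Since $c_2(R_2-R_1)/C_1=2C_1R_1$, integration and (24) yield

$$Z(R_2)\le Z(R_1)-2C_1\beta_mR_1+c_2\nu_{m+1}R_2^2\le(2C_1+c_2)\nu_{m+1}R_2^2=\nu_{m+1}(AR)^2 .$$

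As $Z(AR)\le Z(R_2)$, this proves (23).

By hypothesis, $Z(a)\le Z(0)\le\nu_0a^2$. Apply (23) with $R=A^ma$ for $m=0,\dots,p$. Since $A^{p+1}a\le\rho$, we obtain

$$Z(\rho)\le Z(A^{p+1}a)\le\nu_{p+1}\rho^2=\rho^3 .\qquad\square$$
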